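# The Cost of Conditioning: Tight Bounds for Efficient Multicalibration of Elicitable Properties

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Luo, Senapati and Sharan [HLSS25] showed that an online agnostic learner suffices to multicalibrate an elicitable property with $\ell_2$ error $\tilde O(T^{1/3})$. The earlier algorithm of Noarov and Roth [NR23] enumerates the groups and has error $\tilde O(\sqrt T)$. The two papers normalize the error differently. Noarov and Roth condition on both the prediction and group membership, whereas Hu et al. condition on the prediction alone. For algorithms that enumerate the groups, the rate $\tilde O(T^{1/3})$ is attainable under either normalization.

In this paper, we determine how far the oracle-efficient guarantee extends to the conditional error. For every nonconstant elicitable property with a Lipschitz identification function and every $r>1$, the optimal $\ell_r$ exponent is $\frac{r+1}{2r+1}$, for both ordinary and swap multicalibration. The $\ell_2$ rate is therefore $T^{3/5}$, so an online agnostic learner cannot even recover the $\sqrt T$ bound of Noarov and Roth. Our bounds are tight up to constant factors in the horizon, the number of groups and the number of oracle calls. They persist until the number of calls is almost the number of groups. For the swap error the obstruction is also computational. Assuming one-way functions, we construct a class that has a polynomial-time learner with the regret of multiplicative weights, yet on which every polynomial-time forecaster incurs $\ell_2$ error $\Omega(T^{3/5})$.

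## 1 Introduction

A forecast that is accurate on average can be badly wrong for a small part of the population. Multicalibration [HKRR18] addresses this by asking for accuracy conditional on the predicted value and on membership in any group from a given class. Noarov and Roth [NR23] extended the notion from means to elicitable properties, such as quantiles and expectiles. Interesting classes are often too large to enumerate, so one would like to access them through a learning algorithm. Hu et al. [HLSS25] achieved this in the online setting, for an error measure that discounts small groups. We study whether the discount can be removed.

### 1.1 Online Conditional Multicalibration

Let $\Gamma$ be a property with identification function $V$. For the mean, $V(p,y)=p-y$, and for the $\tau$-quantile, $V(p,y)=\mathbb I[y\le p]-\tau$. In round $t\in[T]$ a forecaster sees a context $x_t\in\mathcal X$, predicts $p_t\in[0,1]$, and observes a label $y_t$. For a group $g:\mathcal X\to\{0,1\}$, put
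$$
n_{p,g}=\sum_{t:\,p_t=p}g(x_t),\qquad S_{p,g}=\sum_{t:\,p_t=p}g(x_t)V(p,y_t),\qquad e_r(p,g)=n_{p,g}\left|\frac{S_{p,g}}{n_{p,g}}\right|^r,
$$
with $e_r(p,g)=0$ if $n_{p,g}=0$. The *conditional* multicalibration and swap multicalibration errors for a class $\mathcal G$ are
$$
\mathsf{CMCal}_r(\mathcal G)=\sup_{g\in\mathcal G}\sum_p e_r(p,g),\qquad \mathsf{CSMCal}_r(\mathcal G)=\sum_p\sup_{g\in\mathcal G}e_r(p,g).
$$
They satisfy $0\le\mathsf{CMCal}_r\le\mathsf{CSMCal}_r\le T$. The same formulas apply to *weighted* groups $g:\mathcal X\to[0,1]$. Groups are Boolean unless we say otherwise.

Up to division by $T$, $\mathsf{CMCal}_2$ is the online error of [NR23]. The errors $\mathsf{MCal}_r$ and $\mathsf{SMCal}_r$ of [HLSS25] replace $n_{p,g}$ by the number $n_p$ of all rounds with prediction $p$. To see the difference, suppose that a nominal 90% quantile forecast $p$ never covers the label on a group occupying $\sqrt{n_p}$ of its rounds. This contributes $\Theta(\sqrt{n_p})$ to $\mathsf{CMCal}_2$, but only $\Theta(1)$ to $\mathsf{MCal}_2$.

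### 1.2 Related Work

We describe earlier results for $r=2$ and $\log|\mathcal G|=\operatorname{polylog}T$.

- **Enumeration.** [NR23] obtain $\mathsf{CMCal}_2=\tilde O(\sqrt T)$. Bias bounds that scale with the size of each group appear in [BGJ+22, NRRX25]. Bounds of that kind give $\mathsf{CSMCal}_2=\tilde O(T^{1/3})$, and we include a proof as a benchmark (Proposition 1).
- **Learning oracles.** Following [GJRR24], [HLSS25] obtain $\mathsf{SMCal}_2=\tilde O(T^{1/3})$ from an online agnostic learner. They mention in a footnote that their definition differs from that of [NR23]. For the conditional error, their result gives $\mathsf{CSMCal}_2\le\mathsf{SMCal}_1=\tilde O(T^{2/3})$. Farina and Perdomo [FP26] give a general reduction to online learning, for errors that are not normalized by group size.
- **Lower bounds.** Collina, Lu, Noarov and Roth [CLNR26a] prove an $\tilde\Omega(T^{2/3})$ bound on the $\ell_1$ error for means, which implies $\tilde\Omega(T^{1/3})$ for the $\ell_2$ errors above. Their paper [CLNR26b] treats elicitable properties in the batch setting. These bounds are statistical, so they do not separate efficient forecasters from inefficient ones.
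- **Optimization oracles.** Deng, Hsu and Liu [DHL24] study online multi-group learning with an optimization oracle, and Okoroafor [Oko26] studies batch multicalibration with one. Hazan and Koren [HK16] prove lower bounds for online learning with such oracles.

| Access to $\mathcal G$ | $\mathsf{MCal}_2$, $\mathsf{SMCal}_2$ | $\mathsf{CMCal}_2$, $\mathsf{CSMCal}_2$ |
|---|---|---|
| Enumeration | $\tilde\Theta(T^{1/3})$ | $\tilde\Theta(T^{1/3})$ |
| Online agnostic learner, earlier work | $\tilde\Theta(T^{1/3})$ | between $\tilde\Omega(T^{1/3})$ and $\tilde O(T^{2/3})$ |
| Online agnostic learner, this paper | | $\tilde\Theta(T^{3/5})$ |

*Table 1: Worst-case rates for the mean.*

The earlier results leave the following question.

> *Which conditional multicalibration rates can be achieved efficiently, given an online agnostic learner for the groups?*

### 1.3 Contributions

We answer this question for the oracle used in [HLSS25].

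**Definition 1 (Online agnostic learner).** A learner is a deterministic map from histories $((x_s,\kappa_s))_{s<t}$, with entries in $\mathcal X\times[-1,1]$, to functions $q_t:\mathcal X\to[-1,1]$. It has regret $C\sqrt n$ for $\mathcal G$ if, for every $n$, every sequence of length $n$ and every $g\in\mathcal G$,
$$
\sum_{t=1}^n\kappa_t\big(g(x_t)-q_t(x_t)\big)\le C\sqrt n .
$$

**Definition 2 ($Q$-query forecaster).** Let $\mathcal G=(g_1,\dots,g_M)$ be a list of groups, equipped with a learner. A $Q$-query forecaster knows $T$, $M$, $\mathcal X$ and the property, and has unlimited computational power. It accesses $\mathcal G$ through at most $Q$ adaptive queries, of two kinds.

- An *evaluation query* $(m,x)$ returns $g_m(x)$.
- A *learner query* appends an arbitrary example to the empty history, or to any history created earlier. It returns the entire function that the learner outputs on the new history.

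The output on the empty history is free.

Such a forecaster can run many copies of the learner, clone or rewind them, and feed them invented data. Below, we fix $r>1$ and a property satisfying Assumption 1 of Section 3, which is the Lipschitz assumption of [HLSS25] together with nonconstancy. Implicit constants depend only on $r$ and the property, and $T$ is sufficiently large.

**Theorem 1.** *Let $L=\ln M\le T$ and $T^2\le Q\le M/T^2$. Consider the smallest expected error that a $Q$-query forecaster can guarantee against all lists of $M$ groups, all learners with regret $8\sqrt{Ln}$, and all adversaries. It equals*
$$
\Theta\Big(L^{\frac r{2r+1}}\,T^{\frac{r+1}{2r+1}}\Big)\quad\text{for }\mathsf{CSMCal}_r,
$$
$$
\Theta\Big(\sqrt{LT}+\Big(\frac L{\ln Q}\Big)^{\frac r{2r+1}}T^{\frac{r+1}{2r+1}}\Big)\quad\text{for }\mathsf{CMCal}_r .
$$
*The first upper bound uses only $3T$ queries. The lower bounds hold for oblivious adversaries whose contexts are known in advance.*

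For $r=2$, both errors remain $\Omega(T^{3/5})$ with as many as $M/T^2$ queries. With $MT$ queries they fall to $O(L^{2/3}T^{1/3})$. There is a gap in the exponent of $T$ for every $r>1$.

Our second result needs no oracle: the forecaster is given the code of the class and of its learner. It applies to *tractable* properties (Section 3), which include the mean and the quantiles and expectiles of rational level.

**Theorem 2.** *Assume that there are one-way functions secure against polynomial-size circuits, and fix a rational $\gamma\in(0,1/3)$. There are classes $\mathcal G_T$ on $\mathcal X=[T]$, independent of $r$ and of the property, with $L=\ln|\mathcal G_T|=O(T^\gamma)$, such that:*

1. *Membership in a given group is decidable in time $\operatorname{poly}(T)$.*
2. *$\mathcal G_T$ has a learner with regret $O(\sqrt{Ln})$ and running time $\operatorname{poly}(T,n)$.*
3. *For every tractable property and every randomized polynomial-time forecaster, the worst-case expected errors are $\mathsf{CSMCal}_r(\mathcal G_T)=\Omega\big(T^{\frac{r+1}{2r+1}}\big)$ and $\mathsf{CMCal}_r(\mathcal G_T)=\Omega(\sqrt T)$.*

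For the mean and $r=2$, the swap error on this class is $O(T^{3/5+2\gamma/5})$ in polynomial time and $O(T^{1/3+2\gamma/3})$ in unlimited time. Since $\gamma$ is arbitrarily small, the exponent $3/5$ is sharp here too.

For weighted groups, the same exponent arises with no computational restriction. The example is the nonnegative part of the linear class studied in [HLSS25].

**Theorem 3.** *Let $\mathcal X$ be the set of nonnegative vectors in the unit ball of $\mathbb R^{2T}$, and let $\mathcal G=\{x\mapsto\langle u,x\rangle:u\in\mathcal X\}$. The minimax expected value of $\mathsf{CSMCal}_r(\mathcal G)$ over all forecasters is $\Theta\big(T^{\frac{r+1}{2r+1}}\big)$.*

## 2 Technical Overview

### 2.1 Where the exponent comes from

A forecaster with $N$ prediction values pays about $T/N^r$ for rounding. Each value is used about $n=T/N$ times. On those rounds a learner with regret $\sqrt n$ may overlook a completely biased group of size $\sqrt n$, which contributes $\sqrt n$ to the conditional error for every $r$. The total is
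$$
T/N^r+\sqrt{NT},
$$
and it is minimized at $N\approx T^{1/(2r+1)}$.

To attain this bound, we subtract the rounding error from the outcome fed to the learner. Each group then pays for rounding only on its own rounds.

### 2.2 A learner that withholds information

The lower bound needs a learner that has low regret on every sequence, including those invented by the forecaster, and yet reveals nothing about a hidden group. We start from a public algorithm that competes with the intersection $\mathcal K$ of the cube and a Euclidean ball. Our learner consults a group only after that group has outperformed every member of $\mathcal K$.

We then plant sparse random groups that are correlated with the labels. For any fixed input, such a group is very unlikely to outperform $\mathcal K$. For the ordinary error, a single group must be biased at all $N$ prediction values. We give it an independent hidden direction of bias in each of $N$ blocks of rounds. A forecaster can try all directions on about $\ln Q$ blocks, which explains the factor $\ln Q$ in Theorem 1.

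### 2.3 Removing the oracle

In the explicit class, a group is a subset of the graph of a low-degree polynomial whose coefficients encode a secret seed. Reed–Solomon list decoding finds every group that outperforms $\mathcal K$, so the learner is efficient.

The adversary generates pseudorandom labels from the same seed, on a fixed sequence of contexts. Those contexts carry no information about the polynomial. Nevertheless, the points of its graph with a given label form a completely biased group.

**Remark 1 (Scope).** The learners in our lower bounds are improper, as [HLSS25] allow. We make no claim about proper learners, optimization oracles, or regression oracles with logarithmic regret. For the ordinary error, Theorem 2 gives only the exponent $1/2$. We prove the larger exponent for that error only in the query model.

## 3 Preliminaries

**Notation.** We write $z_+=\max(z,0)$, $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the all-ones vector, and $\mathbf e_x$ for a coordinate vector. Functions on a finite set are identified with vectors, and Boolean groups with sets. Finite classes are lists, and their size counts repetitions. We repeatedly apply Hölder's inequality to the identity
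$$
|S_{p,g}|=n_{p,g}^{1-1/r}\,e_r(p,g)^{1/r}.\tag{1}
$$

### 3.1 Problem Setting

Let $\mathcal P$ be a family of distributions on $\mathcal Y\subseteq[0,1]$, and let $\Gamma:\mathcal P\to[0,1]$. Let $V:[0,1]\times\mathcal Y\to[-1,1]$ identify $\Gamma$. That is, for $Y\in\mathcal P$, the function $V(p,Y)=\mathbb E_{y\sim Y}V(p,y)$ vanishes exactly at $p=\Gamma(Y)$.

In each round the adversary, knowing the past, chooses $x_t$ and $Y_t\in\mathcal P$ and reveals only $x_t$. The forecaster draws $p_t$, and then $y_t\sim Y_t$ is drawn independently and revealed. Our lower bounds allow arbitrary predictions in $[0,1]$.

**Assumption 1.** For every $Y\in\mathcal P$, the function $V(\cdot,Y)$ is $\rho$-Lipschitz and $V(0,Y)\le0\le V(1,Y)$. Moreover, there are $Y^0,Y^1\in\mathcal P$ with $\Gamma(Y^0)\ne\Gamma(Y^1)$.

Write $v_b(p)=V(p,Y^b)$. These two continuous functions have no common zero. Hence there is a rational $c\in(0,1]$ with
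$$
\max(|v_0(p)|,|v_1(p)|)\ge c\quad\text{for all }p\in[0,1].\tag{2}
$$

The property is *tractable* if $Y^0,Y^1$ can be chosen so that $v_0,v_1$ map rationals to rationals in polynomial time, and the first $n$ binary digits of a sample from either distribution can be generated in time $\operatorname{poly}(n)$. For means and expectiles, take point masses at $0$ and $1$. For quantiles, take the uniform distributions on $[0,\frac12]$ and $[\frac12,1]$, with $\rho\ge2$. A polynomial-time forecaster reads $\operatorname{poly}(T)$ digits of each label and outputs rational predictions.

### 3.2 Regret Minimization

We use two standard instances of follow-the-regularized-leader [Ora19, Chapter 7]. Both bounds hold for every $n$.

- **(R1)** With $M\ge2$ experts and gains in $[-1,1]$, exponential weights with rate $\sqrt{(\ln M)/t}$ in round $t$ has regret at most $2\sqrt{n\ln M}$. We call this algorithm Hedge.
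- **(R2)** Let $\mathcal X$ be finite, $\nu\in[0,1]$, $R>0$, and $w_t=\sum_{s\le t}\kappa_s\mathbf e_{x_s}$. Let $f_t$ be $\nu\mathbf 1+Rw_{t-1}/\sqrt t$, clipped coordinatewise to $[0,1]$. Then $\sum_{t\le n}\kappa_t(f(x_t)-f_t(x_t))\le\frac32R\sqrt n$ for every $f$ in
$$
\mathcal K_{\nu,R}=\{f\in[0,1]^{\mathcal X}:\|f-\nu\mathbf 1\|\le R\}.
$$

## 4 Algorithms

In this section, $N\ge\rho$ is a positive integer, $\varepsilon=\rho/N$, and $z_i=i/N$ for $0\le i\le N$. Both algorithms use the two-point randomization of [GJN+22, HLSS25], in the following form.

**Lemma 1.** *Given reals $a_0,\dots,a_N$, one can compute a distribution $P$ on $\{0,\dots,N\}$ such that $\mathbb E_{i\sim P}\big[a_iV(z_i,Y)-\varepsilon|a_i|\big]\le0$ for all $Y\in\mathcal P$.*

*Proof.* If $a_0\ge0$, choose $i=0$. Otherwise, if $a_N\le0$, choose $i=N$. In the remaining case there is an $i$ with $a_i<0\le a_{i+1}$. Choose $P$ on $\{i,i+1\}$ so that $P(i)|a_i|=P(i+1)|a_{i+1}|$, and call this common value $a$. The expectation is $a\big(V(z_{i+1},Y)-V(z_i,Y)\big)-2\varepsilon a\le0$. ∎

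### 4.1 Conditional Multicalibration by Enumeration

The next benchmark uses a standard betting argument in the style of defensive forecasting [VTS05].

**Proposition 1.** *Let $\ln T\le L=\ln M\le T$. With $MT$ evaluation queries, a forecaster can achieve $\mathbb E\,\mathsf{CSMCal}_r=O\big(L^{\frac r{r+1}}T^{\frac1{r+1}}\big)$ for $r\ge2$, and $O(L^{r/3}T^{1-r/3})$ for $1<r<2$.*

*Proof.* Let $r\ge2$ and $N=\lceil(1+\rho)(T/L)^{1/(r+1)}\rceil$. For each $i$, each $g$, and each $\eta\in\{\pm2^{-m}:2\le m\le 2+\log_2T\}$, keep a weight $\omega_{i,g,\eta}$, initially $1$. In round $t$, draw $i_t$ using Lemma 1 with $a_i=\sum_{g,\eta}\omega_{i,g,\eta}\,g(x_t)\eta$, and predict $z_{i_t}$. Then multiply each $\omega_{i_t,g,\eta}$ by $1+g(x_t)(\eta V(p_t,y_t)-|\eta|\varepsilon)$.

The total weight increases by at most $a_{i_t}V(p_t,y_t)-\varepsilon|a_{i_t}|$, so it is a nonnegative supermartingale. By Markov's inequality, with probability at least $1-1/T$ all final weights are at most $e^{L'}$, for some $1\le L'=O(L)$. Since $\ln(1+z)\ge z-z^2$ for $|z|\le\frac12$, on this event
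$$
|S_{p,g}|\le\varepsilon n_{p,g}+4|\eta|n_{p,g}+L'/|\eta|\quad\text{for all }p,g,\eta.
$$
If $n_{p,g}\ge16L'$, choose $|\eta|$ between $\frac12\sqrt{L'/n_{p,g}}$ and $\sqrt{L'/n_{p,g}}$. This gives $|S_{p,g}|\le\varepsilon n_{p,g}+6\sqrt{L'n_{p,g}}$, and hence $e_r(p,g)=O(\varepsilon^rn_p+L')$. Otherwise $e_r(p,g)\le n_{p,g}<16L'$. Summing over $p$ gives $O(T/N^r+NL)$, and the failure event contributes at most $1$.

For $r<2$, apply $\mathsf{CSMCal}_r\le T^{1-r/2}\,\mathsf{CSMCal}_2^{r/2}$ and Jensen's inequality. ∎

### 4.2 Oracle-Efficient Conditional Multicalibration

We first make the learner nonnegative, using a one-dimensional case of the reduction in [CO18]. When it predicts $q=q_t(x_t)$, we use $q_+$ instead. Given an outcome $\kappa$, we feed it $\tilde\kappa=0$ if both $q<0$ and $\kappa<0$, and $\tilde\kappa=\kappa$ otherwise. In every case $\kappa(z-q_+)\le\tilde\kappa(z-q)$ for all $z\ge0$, so the regret bound is preserved.

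> **Algorithm 1** (parameters $N$, $k$).
>
> Partition $\{0,\dots,N\}$ into $\lceil(N+1)/k\rceil$ cells of size at most $k$. For each cell $I$ and each $s\in\{-1,0,1\}^I$, start a copy of the nonnegative learner, with current output $q_{I,s}$. For each $I$, start Hedge over these vectors $s$, with current probabilities $\omega_{I,s}$.
>
> In round $t$:
> 1. For each cell $I$ and each $i\in I$, set $a_i=\sum_s\omega_{I,s}\,q_{I,s}(x_t)\,s_i$.
> 2. Draw $i_t$ using Lemma 1, predict $p_t=z_{i_t}$, and observe $y_t$.
> 3. For the cell $I\ni i_t$ and each $s$, put $\kappa_{t,s}=\frac12\big(s_{i_t}V(p_t,y_t)-\varepsilon|s_{i_t}|\big)$. Give expert $s$ the gain $q_{I,s}(x_t)\kappa_{t,s}$, and feed $(x_t,\kappa_{t,s})$ to copy $(I,s)$.

**Proposition 2.** *Suppose the learner has regret $C\sqrt n$ for a class of possibly weighted groups. Algorithm 1 makes at most $3^kT$ queries and achieves*
$$
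\mathbb E\,\mathsf{CMCal}_r=O\Big(T/N^r+\sqrt{(C^2+k)(1+N/k)T}\Big).
$$
*For $k=1$, the same bound holds for $\mathbb E\,\mathsf{CSMCal}_r$.*

*Proof.* Define the excess $\operatorname{ex}(i,g)=(|S_{z_i,g}|-\varepsilon n_{z_i,g})_+$. If $|S_{z_i,g}|>2\varepsilon n_{z_i,g}$, then $e_r(z_i,g)\le|S_{z_i,g}|\le2\operatorname{ex}(i,g)$. Therefore, in all cases,
$$
e_r(z_i,g)\le(2\varepsilon)^rn_{z_i}+2\operatorname{ex}(i,g).\tag{3}
$$

Let $G_t=\sum_s\omega_{I,s}q_{I,s}(x_t)\kappa_{t,s}$ be the gain of the active copy of Hedge in round $t$. Since $q_{I,s}\ge0$, we have $2G_t\le a_{i_t}V(p_t,y_t)-\varepsilon|a_{i_t}|$. Lemma 1 gives $\mathbb EG_t\le0$.

Let $n_I$ be the number of rounds with $i_t\in I$. The learner's regret bound and (R1) give, for every $g$,
$$
\frac12\sum_{i\in I}\operatorname{ex}(i,g)=\max_s\sum_{t:\,i_t\in I}g(x_t)\kappa_{t,s}\le\sum_{t:\,i_t\in I}G_t+\big(C+2\sqrt{k\ln3}\big)\sqrt{n_I}.
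$$
Take the supremum over $g$, sum over $I$, and apply Cauchy–Schwarz to obtain
$$
\mathbb E\sum_I\sup_g\sum_{i\in I}\operatorname{ex}(i,g)=O\Big(\sqrt{(C^2+k)(1+N/k)T}\Big).
$$
Together with (3), this proves the first claim. When $k=1$, each prediction value has its own supremum, which proves the second. ∎

*Proof of the upper bounds in Theorem 1.* Here $C=8\sqrt L$. For the swap error take $k=1$. For the ordinary error take $k=\lfloor\log_3(Q/T)\rfloor$, which is $\Theta(\ln Q)$ because $Q\ge T^2$. In both cases $k\le L$, so the error is $O(T/N^r+\sqrt{LT}+\sqrt{LTN/k})$. Now choose $N=\lceil(1+\rho)(Tk/L)^{1/(2r+1)}\rceil$. ∎

## 5 Lower Bounds

### 5.1 A Hard Sequence for Every Property

The three lower bounds share one sequence of labels. The grid of Bernoulli parameters, and the use of a small family of groups to force accurate predictions, follow [CLNR26a].

Fix a positive integer $N\le T^{1/3}$, and let $x_t=t$. Split $[T]$ into consecutive blocks $B_1,\dots,B_N$ of size at most $\lceil T/N\rceil\le2T/N$. Let $j(t)$ be the index of the block containing $t$, and put
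$$
\mu_j=\frac14+\frac j{2N}\in\Big[\frac14,\frac34\Big].
$$
Given bits $b\in\{0,1\}^T$, the adversary plays $Y_t=Y^{b_t}$. We call a run *blind* if, for each $t$, the bit $b_t$ has law $\operatorname{Ber}(\mu_{j(t)})$ and is independent of $p_t$.

Let $\bar v(p,j)=(1-\mu_j)v_0(p)+\mu_jv_1(p)$. We assign to each prediction $p$ a block $J(p)$ such that
$$
|\bar v(p,j)|\ge\frac{c\,|j-J(p)|}{8N}\quad\text{for all }j\in[N].\tag{4}
$$

- If $|v_1(p)-v_0(p)|<c/2$, set $J(p)=1$. By (2), $|\bar v(p,j)|\ge c/2$ for every $j$, so (4) holds.
- Otherwise, let $\mu^*\in\mathbb R$ be the zero of $\mu\mapsto(1-\mu)v_0(p)+\mu v_1(p)$. Let $J(p)$ be the first index minimizing $|\mu_j-\mu^*|$. Then $|\mu_j-\mu^*|\ge|\mu_j-\mu_{J(p)}|/2=|j-J(p)|/(4N)$, which gives (4).

Set $\theta(p,j)=\operatorname{sign}(\bar v(p,j))/|j-J(p)|$ for $j\ne J(p)$, and $\theta(p,J(p))=0$. Then $\|\theta(p,\cdot)\|^2\le\pi^2/3<4$. With $D_t=\mathbb I[J(p_t)\ne j(t)]$, define
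$$
A=\sum_t\theta(p_t,j(t))\,v_{b_t}(p_t),\qquad Z=\sum_t\big(|v_{b_t}(p_t)|-2D_t\big),\qquad W=Z+\frac{16N}cA .
$$

**Lemma 2.** *In a blind run, $\mathbb EW\ge cT/4$.*

*Proof.* Condition on $p_t$. By (2), $|v_{b_t}(p_t)|$ has conditional mean at least $c/4$. By (4), the $t$-th term of $A$ has conditional mean at least $cD_t/(8N)$. The terms involving $D_t$ cancel in $W$. ∎

We next convert a large value of $\mathbb EW$ into calibration error. Let $g^1,\dots,g^N$ be random, possibly weighted groups, and let $\sigma\in\{0,1\}^N$ be random. They are drawn jointly with $b$ before the game, and the labels use fresh randomness. We call them a *planting of density $\beta$* if:

- **(P1)** whenever $t\in B_j$ and $g^j(t)>0$, we have $b_t=\sigma_j$;
- **(P2)** $\mathbb E[g^j(t)\mid b,p_1,\dots,p_T]$ equals $\beta$ for $t\in B_j$, and is at most $\beta$ for $t\notin B_j$.

For each prediction $p$, define $\mathbf S_p\in\mathbb R^N$ by $\mathbf S_p(j)=\sum_{t\in B_j:\,p_t=p}V(p,y_t)$.

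**Lemma 3.** *Suppose $\mathbb EW\ge cT/8$. For any planting of density $\beta>0$, at least one of the following holds:*
$$
\text{(a)}\quad\mathbb E\sum_p\|\mathbf S_p\|\ge\frac{c^2T}{512N},\qquad\qquad\text{(b)}\quad\mathbb E\sum_pe_r\big(p,g^{J(p)}\big)\ge\Big(\frac c{16}\Big)^r\beta T .
$$

*Proof.* Conditional on $b$, the planting and $p_t$, the variable $V(p_t,y_t)$ has mean $v_{b_t}(p_t)$. Hence
$$
\mathbb EA=\mathbb E\sum_p\langle\theta(p,\cdot),\mathbf S_p\rangle\le2\,\mathbb E\sum_p\|\mathbf S_p\| .
$$
If (a) fails, then $\frac{16N}c\mathbb EA<cT/16$, and so $\mathbb EZ\ge cT/16$.

Put $s(p)=\operatorname{sign}v_{\sigma_{J(p)}}(p)$. The same conditioning gives
$$
\mathbb E\sum_p|S_{p,g^{J(p)}}|\ge\mathbb E\sum_tg^{J(p_t)}(t)\,s(p_t)\,v_{b_t}(p_t).
$$
If $D_t=0$, the $t$-th term on the right equals $g^{j(t)}(t)|v_{b_t}(p_t)|$, by (P1). If $D_t=1$, it is at least $-g^{J(p_t)}(t)$. By (P2), the right side is therefore at least
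$$
\beta\,\mathbb E\sum_t\big((1-D_t)|v_{b_t}(p_t)|-D_t\big)\ge\beta\,\mathbb EZ\ge\frac{c\beta T}{16}.
$$
Property (P2) also gives $\mathbb E\sum_pn_{p,g^{J(p)}}\le\beta T$. Apply Hölder's inequality to (1), jointly over the sum and the expectation:
$$
\frac{c\beta T}{16}\le(\beta T)^{1-1/r}\Big(\mathbb E\sum_pe_r\big(p,g^{J(p)}\big)\Big)^{1/r}.
$$
This is (b). ∎

A small Boolean class detects case (a). Take a list of at most $(2N)^4$ vectors $\xi\in\{\pm1\}^N$ whose uniform distribution has unbiased, 4-wise independent coordinates. One obtains such a list by evaluating all polynomials of degree at most three at $N$ points of a binary field of size between $N$ and $2N$, and keeping one bit of each value. Let $\mathcal H_N$ consist of the groups $\{t:\xi_{j(t)}=1\}$ and their complements. Then $|\mathcal H_N|\le32N^4$.

**Corollary 1.** *In the setting of Lemma 3, let $\mathcal G$ be a possibly random class containing $\mathcal H_N$ and $g^1,\dots,g^N$. Then*
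$$
\mathbb E\,\mathsf{CSMCal}_r(\mathcal G)=\Omega\big(T\min(N^{-r},\beta)\big).
$$
*If $g^1=\dots=g^N$, the same bound holds for $\mathbb E\,\mathsf{CMCal}_r(\mathcal G)$.*

*Proof.* Case (b) is immediate. For case (a), fix $\mathbf S\in\mathbb R^N$. We have $\mathbb E_\xi\langle\xi,\mathbf S\rangle^2=\|\mathbf S\|^2$ and $\mathbb E_\xi\langle\xi,\mathbf S\rangle^4\le3\|\mathbf S\|^4$. Hölder's inequality then gives $\mathbb E_\xi|\langle\xi,\mathbf S\rangle|\ge\|\mathbf S\|/\sqrt3$. Using (1),
$$
\sum_p\|\mathbf S_p\|\le2\sqrt3\max_{g\in\mathcal H_N}\sum_p|S_{p,g}|\le2\sqrt3\,T^{1-1/r}\,\mathsf{CMCal}_r(\mathcal G)^{1/r}.
$$
Taking expectations and applying Jensen's inequality yields $\mathbb E\,\mathsf{CMCal}_r(\mathcal G)=\Omega(T/N^r)$. ∎

### 5.2 A Learner That Withholds Information

Let $(g_1,\dots,g_M)$ be a list of groups on a finite set $\mathcal X$, and fix $\mathcal K=\mathcal K_{\nu,R}$ as in (R2). A vector $w\in\mathbb R^{\mathcal X}$ *exposes* a group $g$ if
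$$
\langle g,w\rangle>\max_{f\in\mathcal K}\langle f,w\rangle .
$$
A *listing rule* is a map $w\mapsto\Lambda(w)\subseteq[M]$ such that $\Lambda(w)$ contains the index of every group exposed by $w$. It may contain other indices as well.

> **Algorithm 2** (learner with listing rule $\Lambda$).
>
> In round $t$, let $w_0=0,w_1,\dots,w_{t-1}$ and $f_t$ be as in (R2).
> 1. Call $m$ *listed* if $m\in\Lambda(w_s)$ for some $0\le s<t$.
> 2. Expert $m\in[M]$ proposes $g_m$ if $m$ is listed, and $f_t$ otherwise.
> 3. Output the average $q_t$ of the proposals under the Hedge probabilities.
> 4. On receiving $(x_t,\kappa_t)$, give each expert the gain $\kappa_t$ times its proposal at $x_t$.

**Lemma 4.** *On every sequence of length $n$, Algorithm 2 has regret at most $\big(\frac32R+2\sqrt{\ln M}\big)\sqrt n+1$. Its output depends on the class only through $M$, the sets $\Lambda(w_s)$, and the listed groups. Given these, it runs in time polynomial in $n$, $|\mathcal X|$, $\ln M$ and the number of listed groups.*

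*Proof.* Fix $m$, and let $1,\dots,\tau$ be the rounds up to $n$ in which $m$ is unlisted. If $\tau\ge1$, then $w_{\tau-1}$ does not expose $g_m$. By (R2),
$$
\sum_{t<\tau}\kappa_tg_m(x_t)\le\max_{f\in\mathcal K}\langle f,w_{\tau-1}\rangle\le\sum_{t<\tau}\kappa_tf_t(x_t)+\tfrac32R\sqrt n .
$$
Expert $m$ loses at most $1$ against $g_m$ in round $\tau$, and nothing afterwards. Adding (R1) proves the regret bound.

All unlisted experts have made identical proposals, so they have equal weights. They can be represented by one weight and their number, which proves the other claims. Computing $q_t$ only to accuracy $t^{-2}$ adds at most $2$ to the regret. ∎

### 5.3 The Query Lower Bound

Fix $\ell\in[1,L]$ and $N\le T^{1/3}$ with $\ell N\le T$. Put
$$
\beta=\tfrac18\sqrt{\ell N/T},\qquad R=2\sqrt L,\qquad\mathcal K=\mathcal K_{\beta,R}.
$$
Let $\pi_j$ be the probability mass function of $\operatorname{Ber}(\mu_j)$. Draw all the bits $b_t\sim\pi_{j(t)}$ and $\sigma_j\sim\pi_j$ independently.

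For $U\subseteq[N]$, a group *planted on $U$* is a random Boolean vector $g$ whose coordinates, given $(b,\sigma)$, are independent with means
$$
\bar g(t)=\begin{cases}\beta\,\mathbb I[b_t=\sigma_j]/\pi_j(\sigma_j)&\text{if }t\in B_j\text{ and }j\in U,\\ \beta&\text{otherwise.}\end{cases}
$$
These means lie in $[0,4\beta]\subseteq[0,1]$. Averaging over $\sigma$ gives
$$
\mathbb E[g(t)\mid b]=\mathbb E[\bar g(t)\mid b]=\beta.\tag{5}
$$

The next lemma is in the spirit of Montgomery-Smith's description [Mon90] of the tails of Rademacher sums by the intersection of a cube and a ball.

**Lemma 5.** *Fix $b$ and $w$. A group planted on $U$ is exposed by $w$ with probability at most $e^{-3L/\ell}$. If $|U|=1$, the probability is also at most $e^{-2L}$.*

*Proof.* Fix a maximizer $f^*$ of $\langle\cdot,w\rangle$ on $\mathcal K$. Suppose $g$ is exposed. Moving from $f^*$ towards $g$ increases the objective and stays in the cube, so it must leave the ball immediately. Thus $\|f^*-\beta\mathbf 1\|=R$ and $\langle g-f^*,f^*-\beta\mathbf 1\rangle\ge0$. It follows that
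$$
\langle g-\beta\mathbf 1,u\rangle\ge R,\qquad\text{where }u=(f^*-\beta\mathbf 1)/R .
$$
The vector $u$ depends only on $w$. It therefore suffices to bound the probability of this inequality for a fixed unit vector $u$.

Write
$$
\langle g-\beta\mathbf 1,u\rangle=\langle g-\bar g,u\rangle+\sum_{j\in U}\Delta_j,\qquad\Delta_j=\sum_{t\in B_j}u_t(\bar g(t)-\beta).
$$
Given $b$, the variables $\Delta_j$ are independent, and they have mean zero by (5). Moreover,
$$
|\Delta_j|\le3\beta\sqrt{2T/N}\,\|u|_{B_j}\|\le\sqrt{\ell/3}\,\|u|_{B_j}\|.
$$
Apply Hoeffding's lemma first to $g$ given $\sigma$, and then to the $\Delta_j$. Since $\ell\ge1$,
$$
\mathbb E\exp\big(s\langle g-\beta\mathbf 1,u\rangle\big)\le\exp(s^2/8+s^2\ell/6)\le\exp(s^2\ell/3).
$$
The Chernoff bound with $s=3R/(2\ell)$ gives $\exp(-3R^2/(4\ell))=e^{-3L/\ell}$.

If $|U|=1$, then $|\sum_{j\in U}\Delta_j|\le\sqrt L$. Exposure then forces $\langle g-\bar g,u\rangle\ge\sqrt L$, which has probability at most $e^{-2L}$ by Hoeffding's inequality. ∎

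*Proof of the lower bounds in Theorem 1.* We use three plantings.

| Case | Error | $\ell$ | $N$ | Groups |
|---|---|---|---|---|
| 1 | swap | $L$ | $\lfloor(T/\ell)^{1/(2r+1)}\rfloor$ | $g^j$ planted on $\{j\}$, for each $j$ |
| 2 | ordinary | $L/\ln Q$ | $\lfloor(T/\ell)^{1/(2r+1)}\rfloor$ | one group $g^1=\dots=g^N$, planted on $[N]$ |
| 3 | ordinary | $L$ | $1$ | $g^1$ planted on $\{1\}$ |

In each case $1\le\ell\le L$, $N\le T^{1/3}$ and $\ell N\le T$. Property (P1) holds by construction.

**The class.** Since $M\ge T^4$, we have $|\mathcal H_N|\le M/2$. Fix any list $\mathcal G_0$ of $M$ groups that begins with $\mathcal H_N$. Form $\mathcal G$ by writing the planted groups over uniformly random distinct positions after $\mathcal H_N$.

**The learner.** Run Algorithm 2 on the list consisting of all of $\mathcal G_0$ followed by the planted groups. This list contains every member of $\mathcal G$ and has length at most $M^2$. Let $\Lambda(w)$ index all of $\mathcal G_0$, together with the planted groups exposed by $w$. By Lemma 4, for every realization of $\mathcal G$ and every input sequence, the regret is at most $(3+2\sqrt2)\sqrt{Ln}+1\le8\sqrt{Ln}$.

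**The simulated run.** Fix a $Q$-query forecaster. Alongside the real run, consider a run with the same labels and the same forecaster coins, but with different oracle answers. Evaluation queries are answered from $\mathcal G_0$. Learner queries are answered by Algorithm 2 as if no planted group were ever listed. By Lemma 4, these answers are fixed functions of the queries.

In the simulated run, $p_t$ is therefore a function of the coins and $y_1,\dots,y_{t-1}$, so the run is blind. Given $b$, the entire simulated run is independent of $\sigma$, the planted groups and their positions. Hence (5) gives (P2). By Lemma 2 and Corollary 1, the relevant error of the simulated predictions on $\mathcal G$ has expectation $\Omega(T\min(N^{-r},\beta))$.

**Comparing the runs.** The two runs coincide unless some query of the simulated run evaluates an overwritten position, or creates a history whose vector $w$ exposes a planted group. Each learner query creates one new history, and $w=0$ exposes nothing.

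Condition on $b$, the labels and the coins. This fixes all queries of the simulated run. An overwritten position is then queried with probability at most $2QN/M\le2/T$. By Lemma 5, an exposure occurs with probability at most $QN/M^2\le1/T$ in Cases 1 and 3, and at most $Q\cdot Q^{-3}\le1/T$ in Case 2. Since errors lie in $[0,T]$, their expectations in the two runs differ by at most $3$.

**The rates.** In Cases 1 and 2, both $N^{-r}$ and $\beta$ are $\Omega\big((\ell/T)^{r/(2r+1)}\big)$. The expected error is thus $\Omega\big(\ell^{r/(2r+1)}T^{(r+1)/(2r+1)}\big)$. In Case 3 it is $\Omega(\sqrt{LT})$. By averaging, each bound holds for some fixed class, learner and vector $b$, and a fixed $b$ defines an oblivious adversary. Case 1 gives the swap bound. The larger of Cases 2 and 3 gives the ordinary bound. ∎

### 5.4 An Explicit Class

We use two classical results.

- **List decoding** [Sud97, RR00]. Let $\mathbb F$ be a finite field and $d\ge1$. Given $s$ distinct points of $\mathbb F^2$, one can deterministically list, in time $\operatorname{poly}(s,d,|\mathbb F|)$, all polynomials of degree at most $d$ whose graph contains more than $2\sqrt{ds}$ of the points. The points may share first coordinates.
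- **Pseudorandom generators** [HILL99]. Under the assumption of Theorem 2, for every polynomial output length there is a polynomial-time generator whose output on a uniform $\lambda$-bit seed is indistinguishable from uniform by polynomial-size circuits.

*Proof of Theorem 2.* Let $\lambda=\lceil T^\gamma\rceil$. Expand a seed $\zeta\in\{0,1\}^\lambda$ into $T\lambda$ pseudorandom bits, and read them as $\lambda$-bit numbers $U_1(\zeta),\dots,U_T(\zeta)\in[0,1)$.

**The class.** For every positive integer $N\le T^{1/3}$, use the blocks and parameters of Section 5.1, and set
$$
b^{N,\zeta}_t=\mathbb I\big[U_t(\zeta)<\mu_{j(t)}\big].
$$
Let $\mathbb F$ be the smallest binary field with $|\mathbb F|^2\ge\lceil T/N\rceil$. Then $T^{1/3}\le|\mathbb F|\le3\sqrt{T/N}$. Embed each block injectively in $\mathbb F^2$, in lexicographic order, and write $t\mapsto(\alpha_t,\alpha'_t)$.

Let $d=\lceil\lambda/\log_2|\mathbb F|\rceil$. After padding with zeros, split $\zeta$ into field elements $\zeta_1,\dots,\zeta_d$, and put $P_\zeta(z)=\sum_{i=1}^d\zeta_iz^i$. For $j\in[N]$, $a\in\mathbb F$ and $\sigma\in\{0,1\}$, define
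$$
g_{N,j,\zeta,a,\sigma}=\big\{t\in B_j:\ \alpha'_t=P_\zeta(\alpha_t)+a\ \text{ and }\ b^{N,\zeta}_t=\sigma\big\}.
$$
Let $\mathcal G_T$ be the list of all these groups and all members of $\mathcal H_N$, over all $N\le T^{1/3}$. Its length lies between $2^\lambda$ and $2^\lambda\operatorname{poly}(T)$, so $L=\Theta(\lambda)$. Membership is decidable in polynomial time, which is part 1.

**The learner.** Define $\Lambda(w)$ as follows. It always includes every $\mathcal H_N$. For each $N$ and $j$, sort $B_j$ in decreasing order of $w$. For each $s\le|B_j|$, run the list decoder on the first $s$ points. Whenever it returns a polynomial of the form $P_\zeta+a$, read off $\zeta$ and $a$ and include both indices $(N,j,\zeta,a,\sigma)$. This takes polynomial time.

We claim that $\Lambda$ is a listing rule for $\mathcal K_{0,R}$, for some $R=O(\sqrt\lambda)$. Suppose the index of $g=g_{N,j,\zeta,a,\sigma}$ is not in $\Lambda(w)$. Then the number $c_s$ of members of $g$ among the first $s$ points of $B_j$ satisfies
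$$
c_s\le\psi(s):=\min\big(s,2\sqrt{ds}\big).
$$
Let $w_{(1)}\ge\dots\ge w_{(m)}$ be the positive entries of $w$ on $B_j$, and put $w_{(m+1)}=0$. Summation by parts gives
$$
\langle g,w\rangle\le\sum_{s=1}^mc_s\big(w_{(s)}-w_{(s+1)}\big)\le\sum_{s=1}^m\big(\psi(s)-\psi(s-1)\big)w_{(s)}=\langle f,w\rangle .
$$
Here $f$ equals $\psi(s)-\psi(s-1)$ at the $s$-th point for $s\le m$, and is zero elsewhere. The function $\psi$ is increasing and concave with $\psi(0)=0$, so
$$
0\le\psi(s)-\psi(s-1)\le\psi(s)/s=\min\big(1,2\sqrt{d/s}\big).
$$
Thus $f\in[0,1]^T$ and $\|f\|^2\le4d(1+\ln T)$. This is $O(\lambda)$ uniformly in $N$, because $d\le1+3\lambda/\log_2T$. For a suitable $R=O(\sqrt\lambda)$ we get $f\in\mathcal K_{0,R}$, so $w$ does not expose $g$. This proves the claim, and Lemma 4 gives part 2.

**Hardness.** Fix $N\le T^{1/3}$ and a polynomial-time forecaster. Let the adversary use $b=b^{N,\zeta}$ with a uniform seed $\zeta$.

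By tractability, given $b$ one can simulate the game and compute $W$ in polynomial time. Also $|W|\le H:=(2+16N/c)T$. Consider the test that derives $b$ from its $T\lambda$ input bits, simulates the game, and accepts with probability $\frac12+\frac W{2H}$. Security against this test shows that $\mathbb EW$ changes by $o(1)$ when the generator's output is replaced by uniform bits. With uniform bits, $b$ is within total variation distance $T2^{-\lambda}$ of independent $\operatorname{Ber}(\mu_{j(t)})$ variables, for which the run is blind. Lemma 2 therefore gives
$$
\mathbb EW\ge cT/4-o(1)\ge cT/8 .
$$

Draw $a\in\mathbb F$ and $\sigma\in\{0,1\}$ uniformly, independently of the seed and the game. Set $g^j=g_{N,j,\zeta,a,\sigma}$ and $\sigma_j=\sigma$. Property (P1) holds by definition. Given the seed and the entire game, each $t\in B_j$ belongs to $g^j$ with probability exactly
$$
\beta=\frac1{2|\mathbb F|}\ge\frac16\sqrt{N/T},
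$$
and no other $t$ belongs to it. So (P2) holds as well.

Corollary 1 with $N=\lfloor T^{1/(2r+1)}\rfloor$ gives the swap bound. With $N=1$ it gives the ordinary bound. In each case, averaging fixes the seed. This proves part 3. ∎

### 5.5 The Linear Class

*Proof of Theorem 3.* Online gradient descent has regret $O(\sqrt n)$ for this class [Zin03]. The upper bound follows from Proposition 2 with $k=1$ and $N=\lceil(1+\rho)T^{1/(2r+1)}\rceil$.

For the lower bound, take $N=\lfloor T^{1/(2r+1)}\rfloor$ and represent context $t$ by $x_t=(\mathbf e_t+\mathbf e_{T+j(t)})/\sqrt2$. Draw the bits $b_t\sim\operatorname{Ber}(\mu_{j(t)})$ independently, so that every forecaster's run is blind.

Let $\sigma$ be an independent uniform bit, and set $\sigma_j=\sigma$. Let $g^j$ be the weighted group with parameter
$$
\sqrt{N/(2T)}\sum_{t\in B_j:\,b_t=\sigma}\mathbf e_t\in\mathcal X .
$$
This is a planting of density $\beta=\frac14\sqrt{N/T}$, so Lemmas 2 and 3 apply. Case (b) gives expected error $\Omega(\sqrt{NT})$.

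In case (a), consider a prediction $p$ with $\mathbf S_p\ne0$. Take whichever of the positive and negative parts of $\mathbf S_p$ has the larger norm, normalize it, and place it in coordinates $T+1,\dots,T+N$. This defines a group with $|S_{p,g}|\ge\|\mathbf S_p\|/2$. By (1),
$$
\sum_p\|\mathbf S_p\|\le2\,T^{1-1/r}\,\mathsf{CSMCal}_r(\mathcal G)^{1/r},
$$
so Jensen's inequality gives expected error $\Omega(T/N^r)$. Both cases give $\Omega\big(T^{(r+1)/(2r+1)}\big)$. ∎

## References

- [BGJ+22] O. Bastani, V. Gupta, C. Jung, G. Noarov, R. Ramalingam, A. Roth. Practical adversarial multivalid conformal prediction. NeurIPS 2022.
- [CLNR26a] N. Collina, J. Lu, G. Noarov, A. Roth. Optimal lower bounds for online multicalibration. arXiv:2601.05245.
- [CLNR26b] N. Collina, J. Lu, G. Noarov, A. Roth. The sample complexity of multicalibration. arXiv:2604.21923.
- [CO18] A. Cutkosky, F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. COLT 2018.
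- [DHL24] S. Deng, D. Hsu, J. Liu. Group-wise oracle-efficient algorithms for online multi-group learning. arXiv:2406.05287.
- [FP26] G. Farina, J. C. Perdomo. An efficient black-box reduction from online learning to multicalibration, and a new route to Φ-regret minimization. arXiv:2604.19592.
- [GJN+22] V. Gupta, C. Jung, G. Noarov, M. Pai, A. Roth. Online multivalid learning: means, moments, and prediction intervals. ITCS 2022.
- [GJRR24] S. Garg, C. Jung, O. Reingold, A. Roth. Oracle efficient online multicalibration and omniprediction. SODA 2024.
- [HILL99] J. Håstad, R. Impagliazzo, L. Levin, M. Luby. A pseudorandom generator from any one-way function. SIAM J. Comput., 1999.
- [HK16] E. Hazan, T. Koren. The computational power of optimization in online learning. STOC 2016.
- [HKRR18] Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. ICML 2018.
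- [HLSS25] L. Hu, H. Luo, S. Senapati, V. Sharan. Efficient swap multicalibration of elicitable properties. arXiv:2511.04907.
- [Mon90] S. Montgomery-Smith. The distribution of Rademacher sums. Proc. AMS, 1990.
- [NR23] G. Noarov, A. Roth. The statistical scope of multicalibration. ICML 2023. arXiv:2302.08507.
- [NRRX25] G. Noarov, R. Ramalingam, A. Roth, S. Xie. High-dimensional prediction for sequential decision making. ICML 2025.
- [Oko26] P. Okoroafor. The sample complexity of multicalibration with an ERM oracle. arXiv:2610.14363.
- [Ora19] F. Orabona. A modern introduction to online learning. arXiv:1912.13213.
- [RR00] R. Roth, G. Ruckenstein. Efficient decoding of Reed–Solomon codes beyond half the minimum distance. IEEE Trans. Inf. Theory, 2000.
- [Sud97] M. Sudan. Decoding of Reed Solomon codes beyond the error-correction bound. J. Complexity, 1997.
- [VTS05] V. Vovk, A. Takemura, G. Shafer. Defensive forecasting. AISTATS 2005.
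- [Zin03] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML 2003.
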